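\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\P{{\mathbb P}}
\def\LL{{\mathbb L}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\e{{\mathbf e}}
\def\cc{{\mathbf c}}
\def\W{{\mathcal W}}
\def\HH{{\mathcal H}}
\def\mk{{\mathcal{MK}}}
\def\rk{{\mathcal{RK}}}
\DeclareMathOperator{\tr}{tr}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title[Wishart and Kummer laws through trace and determinant]{Characterization of Wishart and Kummer laws through independence from the trace and the determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ and $Y$ be independent random positive definite matrices of size at least two. Put $U=(\e+X)^{-1/2}Y(\e+X)^{-1/2}$ and $V=(\e+U)^{1/2}X(\e+U)^{1/2}$, where $\e$ is the identity. Ko{\l}odziejek and Piliszek showed that, for positive continuous densities, independence of $U$ and $V$ characterizes the matrix--Kummer and Wishart laws. We replace the assumption on densities by the condition that the support of $X$ or of $Y$ has positive Lebesgue measure, and we ask only that $U$ be independent of the pair $(\tr V,\det V)$. We prove that this independence holds exactly when $Y$ is Wishart with a scalar scale parameter and $X$ follows an explicit mixture of Kummer laws of Riesz type with matching parameters. If in addition $\E(V|U)$ is constant, then $X$ is matrix--Kummer. The results hold on every irreducible symmetric cone of rank at least two.
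\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

A transformation of two independent random variables seldom has independent components, and when it does, the underlying laws can often be identified. The classical examples are the theorems of Bernstein \cite{Be41} on the Gaussian law and of Lukacs \cite{Lu55} on the Gamma law. Matrix versions of such theorems usually carry additional hypotheses. For the Lukacs theorem, Olkin and Rubin \cite{OR62} and Casalis and Letac \cite{CL96} required invariance of the law of the quotient, and Bobecka and Weso{\l}owski \cite{BW02} required smooth positive densities. When the quotient is defined by the Cholesky decomposition, Riesz distributions appear alongside the Wishart ones, \cite{HLZ08,Ko16}.

We are concerned with a property found by Hamza and Vallois \cite{HV16}, known as the HV property. If $X$ and $Y$ are independent Kummer and Gamma variables with matching parameters, then $U=Y/(1+X)$ and $V=X(1+U)$ are independent. Piliszek and Weso{\l}owski proved the converse, first for regular densities \cite{PW16} and then for all non-degenerate positive variables \cite{PW18}. For positive definite matrices, with $\P(w)x=wxw$, the corresponding transformation is
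\begin{equation}\label{UV}
U=\P\big((\e+X)^{-1/2}\big)Y,\qquad V=\P\big((\e+U)^{1/2}\big)X .
\end{equation}
It was introduced by Ko{\l}odziejek and Piliszek, who obtained the following characterization. The laws $\mk$ and $\W$ are recalled in Section \ref{sec2}.

\begin{theorem}[{\cite[Theorem 5.1]{KP20}}]\label{thKP}
Suppose that $X,Y$ are independent random $r\times r$ positive definite matrices whose densities are continuous and strictly positive. If $U$ and $V$ are independent, then $X\sim\mk(a,p-a,c\e)$ and $Y\sim\W(p,c\e)$ for some $a,p>(r-1)/2$ and $c>0$.
\end{theorem}

The univariate property has since been placed in a hierarchy of Yang--Baxter maps \cite{SU22,KW22}, and it has been transferred to free probability \cite{Pi19,Sw24}. The related matrix characterizations in \cite{Ko17} and in the recent paper \cite{LPW26} again assume regular positive densities and full independence of the two new matrices. We know of no published result that weakens either assumption of Theorem \ref{thKP} for $r\ge2$.

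Here we weaken both, on any irreducible symmetric cone of rank $r\ge 2$. In place of densities we assume that
\begin{equation}\label{S}
\text{the support of $X$ or the support of $Y$ has positive Lebesgue measure.}\tag{S}
\end{equation}
Supports are closed sets, so (S) allows purely atomic laws, and it puts no restriction on the other variable. In place of independence of $U$ and $V$ we assume that $U$ is independent of just two numbers, the pair $(\tr V,\det V)$.

Theorem \ref{main} lists all laws with these properties. The variable $Y$ must still be Wishart. The law of $X$ ranges over an infinite-dimensional family, in which the power of the determinant in the Kummer density is replaced by a mixture of rotated generalized power functions. As a consequence, $U$ is independent of the whole spectrum of $V$. By Theorem \ref{main2}, constancy of the single regression $\E(V|U)$ then selects the Kummer law. For $r\ge 2$ this contains Theorem \ref{thKP}; the case $r=1$ is settled in \cite{PW18}.

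The functional equation solved in \cite{KP20} is not available under our hypotheses. Part of it survives because the trace and the determinant determine $V$ when $V$ is a multiple of $\e$, and this is our starting point. We borrow three tools. The change of measure by exponential and power weights comes from \cite{PW18}. The proof that $Y$ has a smooth density adapts the standard elliptic estimate of semiclassical analysis, see \cite{Zw12}. The law of $X$ is identified through Karpelevich's description of positive eigenfunctions on symmetric spaces \cite{Ka65}.

Section \ref{sec2} introduces the distributions and Section \ref{sec3} proves their independence property. Functional equations are treated in Section \ref{sec4}, and existence of smooth positive densities in Section \ref{sec5}. The characterizations are proved in Section \ref{sec6}. Section \ref{sec7} discusses the hypotheses and open questions.

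\section{Wishart, Kummer and Riesz--Kummer distributions}\label{sec2}

Our reference for symmetric cones is \cite{FK94}. Let $\Omega$ be a simple Euclidean Jordan algebra of rank $r\ge2$, dimension $n$ and Peirce constant $d$, so that $n/r-1=(r-1)d/2$. It has product $x\circ y=\LL(x)y$, unit $\e$, inner product $\<x,y\>=\tr(x\circ y)$, norm $|x|$ and quadratic representation $\P(x)=2\LL(x)^2-\LL(x^2)$. Its open symmetric cone is $\Omega_+$, and $x<y$ means $y-x\in\Omega_+$. For real symmetric matrices, $x\circ y=(xy+yx)/2$ and $d=1$.

Let $G$ be the identity component of the linear automorphism group of $\Omega_+$, and let $K\subset G$ be the stabilizer of $\e$. The only $K$-fixed elements of $\Omega$ are the multiples of $\e$. The measure
$$m(dx)=(\det x)^{-n/r}dx$$
on $\Omega_+$ is invariant under $G$ and under inversion. \emph{All densities below are taken with respect to $m$.} For $w\in\Omega_+$ the map $\P(w)$ is self-adjoint, belongs to $G$, and satisfies $\det(\P(w)y)=(\det w)^2\det y$. For $u,y\in\Omega_+$ the equation $\P(w)y=u$ has exactly one solution in $\Omega_+$, namely
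\begin{equation}\label{ric}
w=\P(y^{-1/2})\big(\P(y^{1/2})u\big)^{1/2}.
\end{equation}

Let $x=\sum x_i\cc_i$ be a spectral decomposition and $\Omega=\bigoplus_{i\le j}\Omega_{ij}$ the associated orthogonal Peirce decomposition. On $\Omega_{ij}$ the maps $\LL(x)$ and $\P(x)$ act as multiplication by $(x_i+x_j)/2$ and $x_ix_j$, respectively. If $x\in\Omega_+$ and $x_i\neq x_j$, the differential of $\log$ at $x$ acts there as $(\log x_i-\log x_j)/(x_i-x_j)$. For a primitive idempotent $\cc$, let $\Omega(\cc,\frac12)$ be the eigenspace of $\LL(\cc)$ for the eigenvalue $\frac12$.

\begin{lemma}\label{scalar}
If $\Sigma\in\Omega$ is orthogonal to $\Omega(\cc,\frac12)$ for every primitive idempotent $\cc$, then $\Sigma\in\R\e$.
\end{lemma}
\begin{proof}
The element $\Sigma$ is diagonal in every Jordan frame, so $\LL(\Sigma)$ commutes with every $\LL(x)$. Its eigenspaces are therefore ideals, and $\Omega$ is simple.
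\end{proof}

Fix a Jordan frame, with principal minors $\Delta_1,\dots,\Delta_r$. For $s\in\R^r$ put
$$\Delta_s=\Delta_1^{s_1-s_2}\cdots\Delta_{r-1}^{s_{r-1}-s_r}\Delta_r^{s_r},\qquad l_j(s)=s_j-(j-1)d/2 .$$
By \cite[Section VII.1]{FK94}, for $\theta\in\Omega_+$,
\begin{equation}\label{gam}
\int\Delta_s(x)e^{-\<\theta,x\>}m(dx)=\Gamma_\Omega(s)\Delta_s(\theta^{-1}),
\end{equation}
where $\Gamma_\Omega(s)=(2\pi)^{(n-r)/2}\prod_j\Gamma(l_j(s))$ if all $l_j(s)$ are positive, and $\Gamma_\Omega(s)=\infty$ otherwise. Let $\HH$ be the class of functions
\begin{equation}\label{defH}
h(x)=\int_K\Delta_s(kx)\,\rho(dk),
\end{equation}
where all $l_j(s)$ are positive and $\rho$ is a probability measure on $K$. Such a function is smooth, positive and homogeneous.

For $a,p>n/r-1$, $b\in\R$, $c>0$ and $h\in\HH$ we consider the probability laws
\begin{align*}
\W(p,c\e)(dy)&\propto(\det y)^pe^{-c\tr y}\,m(dy),\\
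\mk(a,b,c\e)(dx)&\propto(\det x)^a\det(\e+x)^{-a-b}e^{-c\tr x}\,m(dx),\\
\rk(h,p,c)(dx)&\propto h(x)\det(\e+x)^{-p}e^{-c\tr x}\,m(dx).
\end{align*}
The first two are the Wishart and matrix--Kummer laws. We call the third a \emph{Riesz--Kummer law}. For $s=(a,\dots,a)$ we have $h=\det^a$, and $\rk(h,p,c)=\mk(a,p-a,c\e)$.

\section{A spectral HV property}\label{sec3}

For $x\in\overline{\Omega}_+$ write
$$g_x=\P\big((\e+x)^{1/2}\big),\qquad z(x)=\e-(\e+x)^{-1}.$$
Then \eqref{UV} reads $U=g_X^{-1}Y$, $V=g_UX$, and
\begin{equation}\label{trdet}
\begin{gathered}
\tr V=\<X,\e+U\>=\tr X+\<z(X),Y\>=\tr X+\tr Y-\tr U,\\
\det V=\det X\,\det(\e+U).
\end{gathered}
\end{equation}
If $X$ has law $\mu$ and $Y$ is independent of $X$ with density $f_Y$, the invariance of $m$ shows that
\begin{equation}\label{XU}
(X,U)\sim f_Y(g_xu)\,\mu(dx)\,m(du).
\end{equation}
For a positive function $h$ on $\Omega_+$ and $w\in\Omega_+$ put
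$$h_w(v)=h\big(\P(w^{1/2})v\big)/h(w).$$

\begin{theorem}\label{direct}
Let $X\sim\rk(h,p,c)$ and $Y\sim\W(p,c\e)$ be independent. Then the conditional density of $V$ given $U=u$ is
\begin{equation}\label{cond}
C\,h_w(v)\,e^{-c\tr v},\qquad w=(\e+u)^{-1},
\end{equation}
where $C$ does not depend on $u$. Moreover, $U$ is independent of the vector of ordered eigenvalues of $V$.
\end{theorem}
\begin{proof}
By \eqref{XU}, the density of $(X,U)$ is proportional to
\begin{equation}\label{joint}
h(x)\,e^{-c\<x,\e+u\>}\,(\det u)^pe^{-c\tr u}.
\end{equation}
By \eqref{gam}, the integral of $h(x)e^{-c\<x,\e+u\>}$ is a constant multiple of $h(w)$. The substitution $x=\P(w^{1/2})v$ gives \eqref{cond}.

Every $g\in G$ is a product $tk'$ with $k'\in K$ and $t$ in the triangular group, for which $\Delta_s(tx)=\Delta_s(t\e)\Delta_s(x)$, \cite[Section VI.3]{FK94}. Hence, with $dk$ the Haar probability measure,
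$$\int_K\Delta_s(gkv)\,dk=\Delta_s(g\e)\int_K\Delta_s(kv)\,dk .$$
It follows that $\int_Kh_w(kv)\,dk=\int_K\Delta_s(kv)\,dk$ for all $w$. Thus the integral of a bounded $K$-invariant function against \eqref{cond} does not depend on $u$.
\end{proof}

\begin{remark}\label{ex}
Take $s=(a+1,a,\dots,a)$ with $a>n/r-1$, and $\rho(dk)=dk$. Then $h(x)=r^{-1}(\det x)^a\tr x$. So the spectral property persists when the Kummer density is multiplied by $\tr x$.
\end{remark}

\section{Functional equations}\label{sec4}

Call two positive smooth functions $j,j'$ on $\Omega_+$ \emph{equivalent} if
$$\int\phi(\tr v,\det v)\,j(v)\,m(dv)=\int\phi(\tr v,\det v)\,j'(v)\,m(dv)$$
for all Borel $\phi\ge0$. For $\lambda,\varepsilon>0$ put
\begin{equation}\label{nbh}
N_{\lambda,\varepsilon}=\{v\in\Omega_+:\ \tr(v/\lambda)-\log\det(v/\lambda)-r<\varepsilon\}.
\end{equation}
The function $t-\log t-1$ is convex and equals $(t-1)^2/2+O(|t-1|^3)$ near $t=1$. Hence, as $\varepsilon\to0$, the set $N_{\lambda,\varepsilon}$ lies between two balls with centre $\lambda\e$ and radii $\lambda\sqrt{2\varepsilon}\,(1+o(1))$. We denote the Euclidean Laplacian on $\Omega$ by $\nabla^2$.

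\begin{lemma}\label{lap}
If $j$ and $j'$ are equivalent, then $j(\lambda\e)=j'(\lambda\e)$ and $\nabla^2j(\lambda\e)=\nabla^2j'(\lambda\e)$ for all $\lambda>0$.
\end{lemma}
\begin{proof}
The factor $(\det v)^{-n/r}$ can be absorbed in $\phi$, so $j-j'$ has Lebesgue average zero on $N_{\lambda,\varepsilon}$. Letting $\varepsilon\to0$ gives the first claim. The set $N_{\lambda,\varepsilon}$ is $K$-invariant, so its barycentre is a positive multiple of $\e$. In the Taylor expansion of $j-j'$ at the barycentre, the constant term vanishes and the linear term has average zero. The average of $j-j'$ is therefore $C\varepsilon\,\nabla^2(j-j')(\lambda\e)+o(\varepsilon)$ with $C>0$.
\end{proof}

We first solve the equation of the HV property restricted to $v=\lambda\e$. It has more solutions than the unrestricted equation in \cite{KP20}.

\begin{proposition}\label{fe}
Let $A,B,C:\Omega_+\to\R$ and $D:(0,\infty)\to\R$ be smooth functions such that
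\begin{equation}\label{eq}
A\big(\lambda(\e+u)^{-1}\big)+B\big(u+\lambda u\circ(\e+u)^{-1}\big)=C(u)+D(\lambda)
\end{equation}
for all $u\in\Omega_+$ and $\lambda>0$. Then there are $\Lambda,\Sigma\in\Omega$ and a positive smooth homogeneous function $h$ with $h(\e)=1$ such that, up to additive constants,
\begin{align*}
A(x)&=\log h(x)-\<\Lambda,\log(\e+x)\>-\<\Sigma,x\>,\\
B(y)&=\<\Lambda,\log y\>-\<\Sigma,y\>,\\
C(u)&=B(u)+\log h\big((\e+u)^{-1}\big).
\end{align*}
\end{proposition}
\begin{proof}
Put $\theta=\e+u$, $x=\lambda\theta^{-1}$ and $y=u\circ(\e+x)=\theta+\lambda\e-\e-x$.

\textbf{Step 1.} Apply $\lambda\partial_\lambda$ to \eqref{eq}, keeping $x$ fixed. This gives
$$\<\nabla B(y),\theta+\lambda\e\>=\<\nabla C(u),\theta\>+\lambda D'(\lambda).$$
Now differentiate in $\lambda$, keeping $u$ fixed. With $E=(\lambda D')'$ we get
\begin{equation}\label{eq2}
\<\nabla B(y),\e\>+B''(y)\big[\theta+\lambda\e,\;u\circ\theta^{-1}\big]=E(\lambda).
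\end{equation}

\textbf{Step 2.} Fix a Jordan frame $(\cc_i)$. Let $\beta(y_1,\dots,y_r)=B(\sum y_i\cc_i)$, with partial derivatives $\beta_i$ and $\beta_{ij}$. Given $y_i>0$ and $\lambda>0$, the equation $y_i=u_i+\lambda u_i/(1+u_i)$ has a unique solution $u_i>0$. It satisfies
$$\theta_i+\lambda=\frac{a_i+R_i}{2},\qquad\frac{u_i}{\theta_i}=\frac{a_i-R_i}{2\lambda},\qquad\text{where } a_i=1+y_i+\lambda,\quad R_i=\sqrt{a_i^2-4\lambda y_i}.$$
So \eqref{eq2} becomes
\begin{equation}\label{eq3}
\sum_i(\beta_i+y_i\beta_{ii})+\sum_{i<j}\beta_{ij}\,\frac{a_ia_j-R_iR_j}{2\lambda}=E(\lambda),\qquad y\in(0,\infty)^r,\ \lambda>0 .
\end{equation}
As a polynomial in $\lambda$, $R_i^2$ has the simple roots $y_i-1\pm2\mathrm i\sqrt{y_i}$. Take two points $y,y'$ whose $2r$ coordinates are all different. Analytic continuation around one root changes the sign of exactly one of $R_1,\dots,R_r,R_1',\dots,R_r'$. Hence the functions $1$, $R_iR_j$, $R_i'R_j'$ $(i<j)$ are linearly independent over the rational functions of $\lambda$. Subtracting \eqref{eq3} at $y'$ from \eqref{eq3} at $y$, we obtain $\beta_{ij}(y)=0$ for $i\ne j$. By continuity this holds for all $y$.

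Each term $\beta_i+y_i\beta_{ii}$ now depends on $y_i$ only, and their sum is constant. Thus each term is constant, and $y_i\beta_i=p_i-\sigma_iy_i$ for some numbers $p_i,\sigma_i$. Define $\Lambda,\Sigma\in\Omega$ by
$$\Lambda-\Sigma=\nabla B(\e),\qquad\Lambda-2\Sigma=2\nabla B(2\e).$$
Evaluation at $\e$ and at $2\e$ gives $p_i=\<\Lambda,\cc_i\>$ and $\sigma_i=\<\Sigma,\cc_i\>$. Since the frame was arbitrary, $B(y)=\<\Lambda,\log y\>-\<\Sigma,y\>+B(\e)+\tr\Sigma$ on $\Omega_+$.

\textbf{Step 3.} Define $h$, with $h(\e)=1$, by the stated formula for $A$. We have $\log y=\log u+\log(\e+x)$ and $y-u=\lambda\e-x$. So \eqref{eq} takes the form
$$\log h(\lambda\theta^{-1})=C(u)-B(u)+\widetilde D(\lambda)$$
for a function $\widetilde D$. The choice $\lambda=1$ gives the formula for $C$. For $t>0$, the ratio $h(tx)/h(x)$ is constant on each set $\{0<x<\lambda\e\}$, hence on $\Omega_+$. It is continuous and multiplicative in $t$, so it is a power of $t$.
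\end{proof}

The Laplacian in Lemma \ref{lap} forces $\Lambda$ and $\Sigma$ to be scalar.

\begin{proposition}\label{iso}
Let $\Lambda,\Sigma\in\Omega$, let $h$ be positive and smooth, and let $Z$ be a positive function on $\Omega_+$. Suppose that the functions
$$j_u(v)=Z(u)\,h(x)\exp\big\{\<\Lambda,\log(g_xu)-\log(\e+x)\>-\<\Sigma,g_x(\e+u)\>\big\},\qquad x=g_u^{-1}v,$$
indexed by $u\in\Omega_+$, are all equivalent. Then $\Lambda,\Sigma\in\R\e$.
\end{proposition}
\begin{proof}
By Lemma \ref{lap} there is a function $J$ such that
\begin{equation}\label{J}
\big(\nabla^2\log j_u+|\nabla\log j_u|^2\big)(\lambda\e)=J(\lambda),\qquad u\in\Omega_+,\ \lambda>0 .
\end{equation}
Fix a primitive idempotent $\cc$.

\textbf{Step 1.} Take $u=\varepsilon\cc+(\e-\cc)$. Then $x$ and $y=g_xu$ are smooth functions of $(v,\varepsilon)$ near $(\e,0)$. At that point $y=\frac32(\e-\cc)$, which has $0$ as a simple eigenvalue. Let $\Pi(v,\varepsilon)$ be the idempotent of the smallest eigenvalue of $y$. Let $R(v,\varepsilon)$ be the part of $\log y$ coming from the other eigenvalues. By the holomorphic functional calculus, both are smooth near $(\e,0)$. Since $\det y=\varepsilon\det(\e+x)$, for $\varepsilon>0$ we have
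$$\log y=\big(\log\varepsilon+\log\det(\e+x)-\tr R\big)\Pi+R .$$
Thus $\log j_u(v)-\log Z(u)-(\log\varepsilon)\<\Lambda,\Pi\>$ extends smoothly across $\varepsilon=0$. Divide \eqref{J}, at $\lambda=1$, by $\log^2\varepsilon$ and let $\varepsilon\to0$. It follows that $v=\e$ is a critical point of $\<\Lambda,\Pi(v,0)\>$.

Let $\varepsilon=0$ and $w=(\e+x)^{-1/2}$. The element $\P(w)\cc$ of $\overline\Omega_+$ is orthogonal to $y=\P(w)^{-1}(\e-\cc)$, which has rank $r-1$. Therefore
$$\Pi(v,0)=\P(w)\cc\,/\tr(\P(w)\cc).$$
The map $v\mapsto w$ is a local diffeomorphism, and it sends $\e$ to a point $w_0=\alpha\cc+\alpha'(\e-\cc)$ with $\alpha,\alpha'>0$. For $\eta\in\Omega(\cc,\frac12)$ we have $\tr\eta=0$ and
$$\P(w_0+t\eta)\cc=\alpha^2\cc+t\alpha\eta+O(t^2).$$
Hence $\<\Lambda,\eta\>=0$, and Lemma \ref{scalar} gives $\Lambda=p\e$ for some $p\in\R$.

\textbf{Step 2.} The term containing $\Lambda$ now equals $p\log\det u$, which is free of $v$. Fix $\theta\in\Omega_+$ and $\lambda>0$. For large $t$ take $u=t\theta-\e$ and $v=tv'$. Then $x=\P(\theta^{-1/2})v'$ does not depend on $t$. Up to terms free of $v'$,
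$$\log j_u(tv')=\log h(x)-t\,\Phi_\theta(v'),\qquad\Phi_\theta(v')=\<\Sigma,g_x\theta\>.$$
So \eqref{J} yields $J(t\lambda)=|\nabla\Phi_\theta(\lambda\e)|^2+O(1/t)$ as $t\to\infty$. Consequently $|\nabla\Phi_\theta(\lambda\e)|$ does not depend on $\theta$. The function $\Phi_\theta$ is smooth near $0$, and $g_x\theta=\theta+\theta\circ x+O(|x|^2)$. Letting $\lambda\to0$ and comparing with $\theta=\e$, we get
$$|\P(\theta^{-1/2})\LL(\theta)\Sigma|=|\Sigma|,\qquad\theta\in\Omega_+ .$$
For $\theta=\e+3\cc$ the operator on the left acts as $5/4$ on $\Omega(\cc,\frac12)$ and as the identity on its orthogonal complement. Hence $\Sigma\perp\Omega(\cc,\frac12)$, and Lemma \ref{scalar} applies again.
\end{proof}

To identify $h$ we equip $\Omega_+$ with the $G$-invariant Riemannian metric which equals $\<\cdot,\cdot\>$ at $\e$. Through $x=e^tx_1$, the cone is the Riemannian product of a line and of $\Omega_1=\{x\in\Omega_+:\det x=1\}$. The latter is a symmetric space of noncompact type.

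Karpelevich's theorem (\cite{Ka65}, see also \cite{GJT98}) represents the positive eigenfunctions on such a space as mixtures of horospherical exponentials whose parameters lie in one closed Weyl chamber. On $\Omega_1$ these exponentials are the functions $\Delta_s(kx)$, and the theorem reads as follows. \emph{Every positive eigenfunction of the Laplace--Beltrami operator of $\Omega_1$ has the form}
\begin{equation}\label{karp}
\int\Delta_s(kx)\,\varrho(dk,ds),
\end{equation}
\emph{where $\varrho$ is a finite positive measure on $K\times\{s:\ l_1(s)\le\dots\le l_r(s)\}$.} Adding a constant to all $s_j$ does not change $\Delta_s$ on $\Omega_1$, so the value of $\sum s_j$ may be prescribed.

\begin{proposition}\label{mv}
Let $h$ be positive, smooth and homogeneous, with $h(\e)=1$ and $\int h(v)e^{-\tr v}m(dv)<\infty$. If the functions $h_w$, $w\in\Omega_+$, are all equivalent, then $h\in\HH$.
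\end{proposition}
\begin{proof}
Let $\kappa$ be the degree of $h$. The map $\xi\mapsto\P(w^{1/2})\exp\xi$ gives normal coordinates at $w$. The sum of the squares of an orthonormal basis of $\Omega$ is $K$-fixed and has trace $n$, so it equals $(n/r)\e$. The Laplace--Beltrami operator applied to $h$ at $w$ therefore gives
$$h(w)\Big(\nabla^2h_w(\e)+\frac nr\<\nabla h_w(\e),\e\>\Big)=h(w)\Big(\nabla^2h(\e)+\frac{n\kappa}{r}\Big),$$
by Lemma \ref{lap} and Euler's identity. So $h$ is an eigenfunction on $\Omega_+$. By homogeneity its restriction to $\Omega_1$ is an eigenfunction as well. Prescribing $\sum s_j=\kappa$, we see that $h$ equals \eqref{karp} on all of $\Omega_+$. Here $\varrho$ is a probability measure, because $h(\e)=1$.

For $q=0,1,\dots$ and $F\ge0$ put
$$I_qF(w)=\int F\big(\P(w^{1/2})v\big)(\det v)^qe^{-\tr v}m(dv).$$
Equivalence gives $I_qh=\gamma_qh$ for a constant $\gamma_q$. This constant is finite, since $h$ is homogeneous and $(\det v)^qe^{-\tr v/2}$ is bounded. By \eqref{gam}, $I_q$ multiplies $\Delta_s(k\,\cdot)$ by $\Gamma_\Omega(s+q)$, where $q$ is added to every coordinate. Evaluating $I_qh$ and $I_q^2h$ at $\e$, we find
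$$\int\Gamma_\Omega(s+q)\,d\varrho=\gamma_q,\qquad\int\Gamma_\Omega(s+q)^2\,d\varrho=\gamma_q^2 .$$
Hence, $\varrho$-almost surely, $\Gamma_\Omega(s+q)=\gamma_q$ for all $q$. In particular all $l_j(s)$ are positive, and $\prod_j(l_j(s)+q)=\gamma_{q+1}/\gamma_q$ for all $q$. This determines the ordered numbers $l_j(s)$. So $s$ is $\varrho$-almost surely constant, and $h$ has the form \eqref{defH}.
\end{proof}

\section{Existence of smooth positive densities}\label{sec5}

Throughout this section $X$ and $Y$ are independent, take values in $\Omega_+$ and satisfy \eqref{S}, and $U$ is independent of $(\tr V,\det V)$. We put $T=\tr V$. The laws of $X,Y,U$ are $\mu,\nu,\pi$, their supports in $\overline\Omega_+$ are $S_X,S_Y,S_U$, and the support of $T$ is $S_T$.

\begin{lemma}\label{supp}
Both $S_X$ and $S_Y$ contain $0$, and $0\in S_T$. The set $S_Y$ has positive Lebesgue measure.
\end{lemma}
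\begin{proof}
Let $\tau(x,y)=\tr x+\<z(x),y\>$. The map $(x,y)\mapsto(g_x^{-1}y,\tau(x,y))$ is continuous on $\overline\Omega_+^2$, and it is proper by \eqref{trdet}. By the two independence assumptions, it maps $S_X\times S_Y$ onto $S_U\times S_T$.

For fixed $x$, the map $y\mapsto g_x^{-1}y$ is a linear isomorphism. For fixed $y\in\Omega_+$, the map $x\mapsto g_x^{-1}y$ is a diffeomorphism of $\Omega_+$ onto an open set, by \eqref{ric}. Since $\partial\Omega_+$ is null, \eqref{S} implies that $S_U$ has positive measure.

Suppose that $\tau_0=\min S_T>0$. Every $u\in S_U$ equals $g_x^{-1}y$ for a pair $(x,y)\in S_X\times S_Y$ with $\tau(x,y)=\tau_0$. For such a pair $x\ne0$, and we put $\zeta=z(x)/|z(x)|$ and $\eta=y-\zeta$. The point $y$ minimizes $\<\zeta,\cdot\>$ on the closed convex hull $\mathcal Y$ of $S_Y$. Hence $y$ is the metric projection of $\eta$ on $\mathcal Y$, and $\operatorname{dist}(\eta,\mathcal Y)=1$. So the points $\eta$ obtained in this way lie on the boundary of a convex set, and they form a null set.

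Both $y$ and $\zeta$ are Lipschitz functions of $\eta$. Further, $t=|z(x)|$ solves
$$\tr\big((\e-t\zeta)^{-1}-\e\big)+t\<\zeta,y\>=\tau_0,\qquad t>0,\quad t\zeta<\e .$$
The left side has a positive derivative in $t$. Thus the solution is unique and, by the implicit function theorem, locally Lipschitz in $(\zeta,y)$. It follows that $x$, and then $u$, are locally Lipschitz functions of $\eta$. This makes $S_U$ a null set, a contradiction.

Thus $0\in S_T$. As $\tau(x,y)=0$ forces $x=0$, we get $0\in S_X$ and $S_U\subset S_Y$. In particular $g_x^{-1}S_Y\subset S_Y$ for $x\in S_X$. Iterating this with some $x\in S_X\cap\Omega_+$ gives $0\in S_Y$.
\end{proof}

We now concentrate the law on small values of $T$. For $q=0,1,\dots$ and $t\ge1$ let $Z_q(t)=\E\,(\det V)^qe^{-tT}$. Let $Q_{q,t}$ be the probability measure with density $(\det V)^qe^{-tT}/Z_q(t)$ with respect to the original one. Under $Q_{q,t}$ the law of $U$ is still $\pi$. For $\varepsilon>0$,
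\begin{equation}\label{tail}
Q_{q,t}(T\ge\varepsilon)\le\frac{e^{-(t-1)\varepsilon}Z_q(1)}{e^{-t\varepsilon/2}\,\E[(\det V)^q;\,T\le\varepsilon/2]}=O(e^{-t\varepsilon/2}),
\end{equation}
since $0\in S_T$. Also $\|g_X-\mathrm{Id}\|\le\tr X\le T$, so
\begin{equation}\label{close}
|Y-U|\le T|U| .
\end{equation}
Let $M_{q,t}$ be the image of the measure $Z_q(t)^{-1}(\det x)^qe^{-t\tr x}\mu(dx)$ under $x\mapsto tz(x)$. Denote its Laplace transform by
$$\omega_{q,t}(y)=\int e^{-\<\zeta,y\>}M_{q,t}(d\zeta),\qquad y\in\Omega_++\mathrm i\Omega .$$

\begin{lemma}\label{blow}
There is a holomorphic function $\omega$ on $\Omega_++\mathrm i\Omega$, positive on $\Omega_+$, such that $\pi=\omega\nu$. For each $q$ the family $(\omega_{q,t})_{t\ge1}$ is locally bounded, and as $t\to\infty$ it converges locally uniformly to
$$\omega_q(y)=\det(\e+y)^{-q}\,\omega(y).$$
Moreover, for every $\zeta\in\Omega_+$ there are points $x_t\in S_X$ with $tx_t\to\zeta$ as $t\to\infty$.
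\end{lemma}
\begin{proof}
By \eqref{trdet} and the independence of $X$ and $Y$, for bounded Borel $F$,
$$\int F\,\omega_{q,t}\,d\nu=\E_{Q_{q,t}}\big[F(Y)\det(\e+U)^{-q}\big].$$
In particular $\int\omega_{q,t}\,d\nu\le1$. The function $\omega_{q,t}$ decreases in the order of the cone, so
$$|\omega_{q,t}(y+\mathrm i\eta)|\le\omega_{q,t}(y)\le1/\nu\{y':y'<y\},\qquad y\in\Omega_+,\ \eta\in\Omega .$$
As $0\in S_Y$, this proves local boundedness.

By \eqref{tail} and \eqref{close}, $Y-U\to0$ in $Q_{q,t}$-probability. So each locally uniform limit point $\omega_q$ of the family, as $t\to\infty$, satisfies $\omega_q\nu=\det(\e+\cdot)^{-q}\pi$. This determines $\omega_q$ on $S_Y\cap\Omega_+$. That set has positive measure, so it is a set of uniqueness for holomorphic functions on the tube. Montel's theorem now gives the convergence, and uniqueness gives $\omega_q=\det(\e+\cdot)^{-q}\omega$ with $\omega=\omega_0$. On $\Omega_+$ the function $\omega$ is a finite limit of log-convex functions and is not identically zero. Hence it is positive.

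By the continuity theorem for Laplace transforms, $M_{q,t}$ converges vaguely to a nonzero measure $M_q$ with Laplace transform $\omega_q$. For $q>n/r-1$ we get $M_q=M_0*\W(q,\e)$. The support of this measure contains a translate of $\Omega_+$, hence a point $\alpha\zeta$ with $\alpha>0$. So there are $x_t'\in S_X$ with $tz(x_t')\to\alpha\zeta$. Then $tx'_t\to\alpha\zeta$, and we take $x_t=x'_{\alpha t}$.
\end{proof}

\begin{lemma}\label{smooth}
The variable $Y$ has a density $f_Y\in C^\infty(\Omega_+)$.
\end{lemma}
\begin{proof}
For $\zeta\in\overline\Omega_+$ with $\zeta<t\e$ put $\delta_t(\zeta)=t\big[\P((\e-\zeta/t)^{1/2})-\mathrm{Id}\big]$. The Peirce decomposition gives
\begin{equation}\label{delta}
\|\delta_t(\zeta)\|\le|\zeta|,\qquad\|\delta_t(\zeta)+\LL(\zeta)\|\le|\zeta|^2/t .
\end{equation}
If $\zeta=tz(x)$, then $g_x^{-1}y=y+t^{-1}\delta_t(\zeta)y$. Computing $\E_{Q_{1,t}}[F(U)\det(\e+U)^{-1}]$ in two ways, we obtain the exact identity
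\begin{equation}\label{exact}
\iint F\big(y+t^{-1}\delta_t(\zeta)y\big)e^{-\<\zeta,y\>}M_{1,t}(d\zeta)\,\nu(dy)=\int F\,\omega_1\,d\nu .
\end{equation}

Fix a closed ball $\mathcal B\subset\Omega_+$ and a larger concentric closed ball $\mathcal B'\subset\Omega_+$. For smooth $\psi$ supported in $\mathcal B$, and $\xi\in\Omega$ with $|\xi|=1$, write
$$\mathcal F(\psi)=\int\psi(y)e^{\mathrm it\<\xi,y\>}\nu(dy).$$
All estimates below are uniform in $\xi$ and $\psi$. We use \eqref{exact} with $F(y)=\psi(y)e^{\mathrm it\<\xi,y\>}$. By \eqref{tail} and \eqref{close}, the region $y\notin\mathcal B'$ contributes at most $\|\psi\|_\infty$ times a quantity exponentially small in $t$. For every $j$,
\begin{equation}\label{mom}
\sup_{t\ge1}\ \sup_{y\in\mathcal B'}\int|\zeta|^je^{-\<\zeta,y\>}M_{1,t}(d\zeta)<\infty,
\end{equation}
because the integral is at most a constant times $\omega_{1,t}(y/2)$. Taylor's formula for $\psi$, in orthonormal coordinates, thus gives for every $N\ge0$
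\begin{equation}\label{taylor}
\mathcal F\big((\omega_1-\sigma_0)\psi\big)=\sum_{1\le|\alpha|\le N}t^{-|\alpha|}\mathcal F(\sigma_\alpha\partial^\alpha\psi)+O\big(t^{-N-1}\|\psi\|_{C^{N+1}}\big),
\end{equation}
where
$$\sigma_\alpha(y)=\frac1{\alpha!}\int(\delta_t(\zeta)y)^\alpha\,e^{\mathrm i\<\xi,\delta_t(\zeta)y\>-\<\zeta,y\>}M_{1,t}(d\zeta).$$
By \eqref{delta} and \eqref{mom}, each derivative of each $\sigma_\alpha$ is bounded on $\mathcal B'$, uniformly in $t$ and $\xi$. For the same reason $\sigma_0(y)=\omega_{1,t}(y+\mathrm i\,y\circ\xi)+O(1/t)$. Hence $\sigma_0(y)\to\omega_1(y+\mathrm i\,y\circ\xi)$ uniformly on $\mathcal B'$.

The element $\eta=y\circ\xi$ is nonzero, since $\LL(y)$ is invertible. If $\eta_j$ are the eigenvalues of $g_y^{-1}\eta$, then $\det(\e+y+\mathrm i\eta)=\det(\e+y)\prod_j(1+\mathrm i\eta_j)$. Therefore
$$|\omega_1(y+\mathrm i\eta)|\le\frac{\omega(y)}{|\det(\e+y+\mathrm i\eta)|}<\omega_1(y).$$
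By compactness there is $t_0$ such that $|\omega_1-\sigma_0|$ is bounded away from zero on $\mathcal B'$, uniformly in $\xi$ and $t\ge t_0$.

We claim that for each $N$ there is $j$ with $\mathcal F(\psi)=O(t^{-N}\|\psi\|_{C^j})$ for $t\ge t_0$. This is clear for $N=0$. Suppose it holds for $N$, and apply \eqref{taylor} to $\psi/(\omega_1-\sigma_0)$. Every term on the right is $O(t^{-N-1}\|\psi\|_{C^{j+N+1}})$, which proves the claim for $N+1$. Thus the Fourier transform of $\psi\nu$ decreases faster than any power, and $\psi\nu$ has a smooth density.
\end{proof}

\begin{proposition}\label{reg}
The variables $X,Y,U$ have smooth positive densities $f_X,f_Y,f_U$. There is a smooth positive function $\gamma$ such that, for all $u\in\Omega_+$ and $\lambda>0$,
\begin{equation}\label{prod}
f_X\big(\lambda(\e+u)^{-1}\big)\,f_Y\big(u+\lambda u\circ(\e+u)^{-1}\big)=f_U(u)\,\gamma(\lambda).
\end{equation}
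\end{proposition}
\begin{proof}
By Lemmas \ref{blow} and \ref{smooth}, $U$ has the smooth density $f_U=\omega f_Y$. Let $\mathcal O=\{f_Y>0\}=\{f_U>0\}$, a nonempty open set.

\textbf{Step 1.} We show that $y\in\mathcal O$ and $0<u<y$ imply $u\in\mathcal O$. By \eqref{XU}, $f_U(u)=\int f_Y(g_xu)\mu(dx)$ almost everywhere. By Fatou's lemma the inequality $\ge$ holds everywhere. Hence $g_x^{-1}\mathcal O\subset\mathcal O$ for all $x\in S_X$.

Let $w=\sum w_i\cc_i\in\Omega_+$ solve $\P(w)u=y$. Then $\<y,\cc_i\>=w_i^2\<u,\cc_i\>$, so all $w_i>1$. By Lemma \ref{blow} there are $x_j\in S_X$ with $jx_j\to2\log w$. Then
$$g_{x_j}^ju=\P\big((\e+x_j)^{j/2}\big)u\longrightarrow y .$$
So $g_{x_j}^ju\in\mathcal O$ for large $j$, and therefore $u\in\mathcal O$.

\textbf{Step 2.} Fix $\lambda>0$. On $\mathcal D_\lambda=\{0<x<\lambda\e\}$ put $u_\lambda(x)=\lambda x^{-1}-\e$ and $y_\lambda(x)=g_xu_\lambda(x)$. We show that, for some $\gamma(\lambda)\ge0$,
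\begin{equation}\label{meas}
f_Y(y_\lambda(x))\,\mu(dx)=\gamma(\lambda)\,f_U(u_\lambda(x))\,m(dx)\qquad\text{on }\mathcal D_\lambda .
\end{equation}
Let $\chi_\varepsilon$ be the indicator of the set \eqref{nbh}, divided by $m(N_{\lambda,\varepsilon})$. For $\psi\in C_c(\mathcal D_\lambda)$ put
$$F(u)=\psi(\lambda\theta^{-1})\,(\det u/\det\theta)^{n/r},\qquad\theta=\e+u .$$
Then $F(u)m(du)=\psi(\lambda\theta^{-1})m(d\theta)$, and so
$$\E F(U)=\int\psi(x)f_U(u_\lambda(x))\,m(dx).$$
The elements $\P(\theta^{1/2})x$ and $\P(x^{1/2})\theta$ have the same trace and determinant. Using \eqref{XU} and substituting $\theta=\P(x^{-1/2})v$, we get
$$\E F(U)\chi_\varepsilon(V)=\iint\psi(\lambda\theta^{-1})f_Y(g_x(\theta-\e))\,\chi_\varepsilon(v)\,m(dv)\,\mu(dx).$$
The factor in front of $\chi_\varepsilon$, taken to be zero where $\psi$ vanishes, is continuous in $(x,v)$. For $v$ near $\lambda\e$ it vanishes unless $x$ lies in a fixed compact set, by \eqref{ric}. So the right side tends to $\int\psi(x)f_Y(y_\lambda(x))\mu(dx)$ as $\varepsilon\to0$. By independence the left side equals $\E F(U)\,\E\chi_\varepsilon(V)$. Choosing $\psi$ with $\E F(U)>0$, we see that $\E\chi_\varepsilon(V)$ has a finite limit $\gamma(\lambda)$. This proves \eqref{meas}.

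\textbf{Step 3.} Take $u\in\mathcal O$, and by Lemma \ref{blow} choose $x_t\in S_X$ with $tx_t\to(\e+u)^{-1}$. Then $x_t\in\mathcal D_{1/t}$ for large $t$, and $y_{1/t}(x_t)\to u$. So the left side of \eqref{meas} is a nonzero measure for some $\lambda=\lambda_0$, and $\gamma(\lambda_0)>0$.

By Step 1, $t^*=\sup\{t:t\e\in\mathcal O\}$ is positive. If $t\e\in\mathcal O$, the right side of \eqref{meas} with $\lambda=\lambda_0$ charges every neighbourhood of $x=\lambda_0\e/(1+t)$. Hence $y_{\lambda_0}(x)=(t+\lambda_0t/(1+t))\e$ lies in the closure of $\mathcal O$. Step 1 gives $t+\lambda_0t/(1+t)\le t^*$. This forces $t^*=\infty$, and so $\mathcal O=\Omega_+$, again by Step 1.

Finally, $\mu(\mathcal D_\lambda)>0$ for every $\lambda$, because $0\in S_X$. Thus \eqref{meas} shows that $\gamma>0$ and that $\mu$ has a smooth positive density on each $\mathcal D_\lambda$, hence on $\Omega_+$. By continuity \eqref{meas} becomes \eqref{prod}, which also shows that $\gamma$ is smooth.
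\end{proof}

\section{Characterization of Riesz--Kummer, Kummer and Wishart distributions}\label{sec6}

We can now prove the converse of Theorem \ref{direct}. Recall that $\Omega_+$ is an irreducible symmetric cone of rank $r\ge2$.

\begin{theorem}\label{main}
Let $X$ and $Y$ be independent random variables in $\Omega_+$ such that the support of at least one of them has positive Lebesgue measure. Define $U$ and $V$ by \eqref{UV}. The following conditions are equivalent.
\begin{enumerate}
\item[(i)] $U$ is independent of $(\tr V,\det V)$.
\item[(ii)] $U$ is independent of the vector of ordered eigenvalues of $V$.
\item[(iii)] $X\sim\rk(h,p,c)$ and $Y\sim\W(p,c\e)$ for some $p>n/r-1$, $c>0$ and $h\in\HH$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{direct} shows that (iii) implies (ii), and (ii) clearly implies (i). Assume (i). By Proposition \ref{reg}, the logarithms of $f_X,f_Y,f_U,\gamma$ satisfy \eqref{eq}. Let $\Lambda,\Sigma,h$ be given by Proposition \ref{fe}. By \eqref{XU}, the conditional density of $V$ given $U=u$ is
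$$j_u(v)=f_X(x)f_Y(g_xu)/f_U(u),\qquad x=g_u^{-1}v .$$
Let $\phi\ge0$ be bounded and Borel, with compact support in $(0,\infty)^2$. Then $\phi(\tr v,\det v)$ has compact support in $\Omega_+$, so $\int\phi(\tr v,\det v)j_u(v)m(dv)$ is continuous in $u$. By (i) this integral is constant almost everywhere, hence everywhere. By monotone convergence all the $j_u$ are equivalent and have integral one.

Since $g_xu+x=g_x(\e+u)-\e$, the functions $j_u$ have the form required in Proposition \ref{iso}. Thus $\Lambda=p\e$ and $\Sigma=c\e$ for some real $p,c$, that is,
$$f_Y(y)\propto(\det y)^pe^{-c\tr y},\qquad f_X(x)\propto h(x)\det(\e+x)^{-p}e^{-c\tr x}.$$
Integrability of $f_Y$ gives $c>0$ and $p>n/r-1$. By Proposition \ref{fe}, $f_U(u)\propto f_Y(u)h(w)$ with $w=(\e+u)^{-1}$. Therefore $j_u(v)=C\,h_w(v)e^{-c\tr v}$, with $C$ independent of $u$. So the functions $h_w$, $0<w<\e$, are equivalent. By homogeneity $h_{tw}=h_w$ for $t>0$, so the same is true for all $w\in\Omega_+$. Also $h(v)e^{-c\tr v}=j_\e(v)/C$ is integrable, and by homogeneity so is $h(v)e^{-\tr v}$. Proposition \ref{mv} gives $h\in\HH$.
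\end{proof}

Under these conditions $\tr V$ has a Gamma law, by \eqref{cond} and the homogeneity of $h$. In particular $V$ is integrable, and the next theorem needs no moment assumption.

\begin{theorem}\label{main2}
Let $X,Y,U,V$ be as in Theorem \ref{main}. The following conditions are equivalent.
\begin{enumerate}
\item[(i)] $U$ is independent of $(\tr V,\det V)$, and $\E(V|U)$ is almost surely constant.
\item[(ii)] $U$ and $V$ are independent.
\item[(iii)] $X\sim\mk(a,p-a,c\e)$ and $Y\sim\W(p,c\e)$ for some $a,p>n/r-1$ and $c>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $h=\det^a$, then $h_w=h$ for all $w$. So (iii) implies (ii) by \eqref{cond}; for real matrices this is the HV property of \cite{KP20}. Clearly (ii) implies (i).

Assume (i), and take $h,p,c$ from Theorem \ref{main}. Let $H(\theta)=\log h(\theta^{-1})$. By \eqref{joint} and \eqref{gam},
$$c\,\E(X|U=u)=-\nabla H(\theta),\qquad\theta=\e+u .$$
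Put $M=c\,\E V$. Constancy of the regression means that
\begin{equation}\label{grad}
\nabla H(\theta)=-\P(\theta^{-1/2})M
\end{equation}
for almost all $\theta>\e$. By continuity and homogeneity, \eqref{grad} holds on $\Omega_+$. Integration along the curve $\theta^t$, $0\le t\le1$, gives $H(\theta)=-\<M,\log\theta\>$.

Let $\cc$ be a primitive idempotent. Differentiate the last formula at $\theta=\e+3\cc$ in a direction $\eta\in\Omega(\cc,\frac12)$, and compare with \eqref{grad}. The result is
$$\frac{\log4}{3}\<M,\eta\>=\frac12\<M,\eta\>,$$
so $\<M,\eta\>=0$. By Lemma \ref{scalar}, $M=a\e$ for some $a\in\R$, and thus $h=\det^a$. Since $h(v)e^{-\tr v}$ is integrable, $a>n/r-1$.
\end{proof}

\section{Concluding remarks}\label{sec7}

Condition \eqref{S} cannot be omitted. Take $X=\xi\e$ and $Y=\eta\e$, where $\xi$ and $\eta$ are univariate Kummer and Gamma variables with the HV property. Then $U$ and $V$ are independent, although neither $X$ nor $Y$ has a density. We do not classify the solutions for which both supports are null.

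The regression in Theorem \ref{main2}(i) cannot be omitted either, even for $K$-invariant laws. This is shown by Remark \ref{ex}.

Nor can the determinant be removed from Theorem \ref{main}(i). In the definition of $\rk(h,p,c)$, replace $h$ by any positive measurable function which is homogeneous of degree $\kappa$ and for which $h(x)e^{-\tr x}$ is integrable. Keep $Y\sim\W(p,c\e)$. By \eqref{joint}, given $U$, the variable $\tr V$ is Gamma with shape $\kappa$ and rate $c$. So it is independent of $U$, while $h$ need not even be continuous.

Two questions remain open. Under \eqref{S}, or for positive densities, what are all the laws for which $U$ is independent of $\tr V$ alone? And can the pair $(\tr V,\det V)$ in Theorem \ref{main} be replaced by $\det V$?

\end{document}
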